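# Sharp Limits on Linear Time-Invariant Output Feedback for Parabolic PDEs with an Unknown Reaction Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how wide a range of a constant reaction coefficient $\lambda$ can be stabilized by a single linear time-invariant (LTI) controller. The plant is a scalar one-dimensional parabolic PDE with Neumann actuation and a point measurement at the same end. For ranges that contain an open-loop stable plant, we give a necessary and sufficient condition in two cases: the heat equation, and general coefficients when the midpoint of the range does not exceed the limit of static feedback. For example, one finite-dimensional controller stabilizes $w_t=w_{xx}+\lambda w$ for all $\lambda\in[0,\lambda_1]$ if and only if $\lambda_1<20.1907\ldots$ For large $\lambda$, the widest range around $\lambda$ that any LTI controller can stabilize has length $\exp(-\gamma\ell\sqrt\lambda+O(\log\lambda))$. Here $\gamma=\frac{4\sqrt2}{\pi}\log(1+\sqrt2)$ and $\ell$ is the diffusive length of the domain. A Luenberger controller attains this length up to a power of $\lambda$.

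## I. Introduction

Parabolic partial differential equations (PDEs) describe processes in which diffusion competes with local growth, such as heating in a reactor or the spread of a population. The growth rate is seldom known exactly. A practical controller must therefore work for a range of rates.

When the rate is known, output-feedback stabilization is well understood. Available methods include backstepping [3] and finite-dimensional observers [4]. Gahlawat and Peet [1] proposed a convex method, based on Sum-of-Squares and a Luenberger observer, which was developed further in [2] and [5]. They assess it by adding a constant $\lambda$ to the reaction coefficient and designing a controller for each value of $\lambda$. On their test plant they reach $\lambda=35$. They compare this with $4.66$ in open loop and $17.58$ for a static gain obtained from Sturm–Liouville theory. They also name the extension to uncertain systems as the main advantage of their approach over the static gain.

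The static gain, however, stabilizes every smaller value of $\lambda$ as well, and so does any state feedback. An observer is tuned to one value. This suggests the question we study: how large an interval of $\lambda$ can *one* output-feedback controller stabilize? The answer limits every robust extension of [1], whatever Lyapunov function or polynomial degree it uses.

Sufficient conditions for robust boundary control can be found in, e.g., [6] and [7]. The known limits concern much richer uncertainty. For instance, [8] treats state feedback under general nonlinear perturbations, and [9] gives the optimal margin for unstructured additive perturbations. Such limits do not apply to a single real constant. For real parameters in finite dimensions, there are results on the gain margin [10] and the delay margin [11]. Simultaneous stabilization in general is difficult, because conditions on the real axis do not suffice [12]. An exact threshold for its best-known test problem was announced only recently [14]. We know of no earlier determination of the stabilizable range of a reaction coefficient.

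Specifically, we prove the following for the class of plants in [1].

1. If an interval contains an open-loop stable plant, LTI feedback cannot extend it past an explicit Robin eigenvalue (Theorem 1). The bound is exact for the heat equation. For general coefficients it is exact when the midpoint of the interval does not exceed the static limit (Theorem 2). For the heat equation, such intervals reach up to $\pi^2/4$ in open loop, $\pi^2$ with static feedback, and $9\pi^2/4$ with dynamic feedback.
2. For large $\lambda$, every stabilizable interval is exponentially short (Theorem 3). This includes infinite-dimensional and unstable controllers.
3. The exponent is attained by an observer-based controller of the form used in [1], which also tolerates nonlinear, nonlocal and time-varying perturbations of that size (Theorem 4). Up to a power of $\lambda$, one unknown constant is thus as harmful as all of these.
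4. If the sensor measures the flux at the opposite end, every compact interval can be stabilized (Theorem 5).

The main contributions are Theorems 2 and 3. Theorem 1 is a real-axis argument of the kind discussed in [12]. Theorem 2 uses the avoidance principle of Blondel, Campion and Gevers [13], and the new step is to show that avoidance holds all the way up to the real-axis bound. Theorem 3 ends with a Hankel-type duality argument as in [9], and the new step is the reduction to it from a real parameter. Theorem 4 uses classical Gramian feedback (see [15], and [16] for recent quantitative modal designs). Theorem 5 adapts a minimum-phase argument in the spirit of [17].

Our bounds do not cover time-varying or adaptive controllers. For intervals lying wholly in the unstable range, our results are asymptotic.

## II. Notation

We write $\mathbb C_+$ for the open right half-plane, $\overline{\mathbb C}_+$ for its closure, and $|J|$ for the length of an interval $J$. For $\sigma\in\mathbb C$ we write $\sqrt\sigma=z=\xi+i\eta$ with $\xi\ge0$. The letter $C$ denotes a positive constant that may change from line to line. Such constants, and those implied by $O(\cdot)$, depend only on the coefficients $a,b,c$ below. They never depend on $\lambda$ or on the controller.

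## III. Background

We consider the system
$$w_t=\mathcal Aw+\lambda w,\qquad w(0,t)=0,\quad w_x(1,t)=u(t),\quad y(t)=w(1,t),\tag{1}$$
where $\mathcal Aw=a(x)w_{xx}+b(x)w_x+c(x)w$ on $[0,1]$. The functions $a,b,c$ are known, real and smooth, with $a>0$. They may be polynomials, as in [1]. The real constant $\lambda$ is unknown. By the *heat equation* we mean the case $a=1$, $b=c=0$. Define
$$\ell=\int_0^1a(x)^{-1/2}dx,\qquad p(x)=\exp\int_1^x\frac ba .$$
We equip $L_2(0,1)$ with the weight $p/a$, for which $\mathcal A$ is formally self-adjoint.

### A. Sturm–Liouville Theory

We recall some standard facts; see, e.g., [18, Ch. 1]. Let $\psi(\cdot,\sigma)$ solve $\mathcal A\psi=\sigma\psi$ with $\psi(0)=0$ and $\psi_x(0)=1$. Set
$$N(\sigma)=\psi(1,\sigma),\qquad D(\sigma)=\psi_x(1,\sigma),\qquad G=N/D .$$
The transfer function of (1) is $G(s-\lambda)$. The entire functions $D$ and $N$ have simple zeros $-\mu_j$ and $-\zeta_j$, respectively, with $\mu_1<\zeta_1<\mu_2<\zeta_2<\cdots$. The open loop is exponentially stable if and only if $\lambda<\mu_1$. Some static gain $u=-ky$ stabilizes (1) if and only if $\lambda<\zeta_1$.

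Let $\phi_j$ be the orthonormal eigenfunctions associated with the $\mu_j$, and put $\beta_j=\phi_j(1)$ and $r_j=\beta_j^2$. Green's identity and eigenfunction expansion give
$$G(\sigma)=\sum_j\frac{r_j}{\sigma+\mu_j},\qquad \operatorname{Im}\frac1{G(\sigma)}=\operatorname{Im}\sigma\sum_j\frac{d_j}{|\sigma+\zeta_j|^2},\tag{2}$$
with constants $d_j>0$. They also give
$$I(\sigma):=D'(\sigma)N(\sigma)-D(\sigma)N'(\sigma)=\int_0^1\psi(x,\sigma)^2\,\frac pa\,dx.\tag{3}$$
The Liouville transformation yields
$$\mu_j=\frac{\pi^2}{\ell^2}\Big(j-\frac12\Big)^2+O(1),\qquad C^{-1}\le r_j\le C,\qquad |N(\sigma)|+|D(\sigma)|\le Ce^{\ell\xi}.\tag{4}$$
It also yields $G(\sigma)=\sqrt{a(1)}\,\sigma^{-1/2}+O(|\sigma|^{-1})$ for large $\sigma$ with $|\arg\sigma|\le3\pi/4$. By Cauchy's estimate, for large $\sigma$ with $|\arg\sigma|\le2\pi/3$,
$$-G'(\sigma)=\tfrac12\sqrt{a(1)}\,\sigma^{-3/2}+O(|\sigma|^{-2}).\tag{5}$$
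For the heat equation, $\ell=1$, $\mu_j=\pi^2(j-\frac12)^2$, $\zeta_j=\pi^2j^2$ and $r_j=2$.

## IV. A Framework for Robust Output Feedback

Consider first a real finite-dimensional controller $\dot v=A_cv+B_cy$, $u=C_cv+D_cy$. Let $Y(s)=\det(sI-A_c)$, and write the controller's transfer function as $-X/Y$. The closed-loop eigenvalues are the zeros of
$$\chi(s,\lambda)=Y(s)D(s-\lambda)+X(s)N(s-\lambda).\tag{6}$$
The closed loop is defined by a closed sectorial form. Its generator therefore has compact resolvent and generates an analytic semigroup. Hence the loop is exponentially stable if and only if $\chi(\cdot,\lambda)$ has no zero in $\overline{\mathbb C}_+$. We say that a controller *stabilizes* $J$ if the closed loop is exponentially stable for every $\lambda\in J$.

Our impossibility results allow more controllers and a weaker notion of stability.

**Definition 1.** An *LTI controller* is a pair $(X,Y)$ of functions that are holomorphic on $\mathbb C_+$ and real on $(0,\infty)$. It *weakly stabilizes* $J$ if $\chi(s,\lambda)\ne0$ for all $s\in\mathbb C_+$ and $\lambda\in J$.

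This definition includes the observer-based controllers of [1], which for a design value $\hat\lambda$ are
$$\begin{gathered}\hat w_t=(\mathcal A+\hat\lambda)\hat w+O(x)e,\qquad \hat w(0)=0,\qquad \hat w_x(1)=O_1e+u,\\ e=\hat w(1)-y,\qquad u=\mathcal F\hat w.\end{gathered}\tag{7}$$
To see this, look for closed-loop solutions proportional to $e^{st}$. They are determined by the three numbers $w_x(0)$, $\hat w_x(0)$ and $e$, which must satisfy three homogeneous linear equations. Only the column of $w_x(0)$ depends on $\lambda$, and it is linear in $D(s-\lambda)$ and $N(s-\lambda)$. The determinant therefore has the form (6) with $X$ and $Y$ entire. A zero in $\mathbb C_+$ gives a growing solution.

## V. The Exact Stabilizable Range

In this section the left endpoint of the interval satisfies $\lambda_0\le\mu_1$. Let $g(t)=G(-t)$. By (2), $g$ increases from $0$ to $\infty$ on $(-\infty,\mu_1)$, from $-\infty$ to $0$ on $(\mu_1,\zeta_1)$, and from $0$ to $\infty$ on $(\zeta_1,\mu_2)$.

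**Definition 2.** For $t<\mu_1$, let $\nu(t)$ be the point of $(\zeta_1,\mu_2)$ at which $g(\nu(t))=g(t)$. Set $\nu(\mu_1)=\mu_2$.

Equivalently, choose the Robin condition at $x=1$ for which $-\mathcal A$ has first eigenvalue $t$. Then $\nu(t)$ is the second eigenvalue. The function $\nu$ is continuous and increasing, and $\nu(t)\to\zeta_1$ as $t\to-\infty$.

**Theorem 1.** *Let $\lambda_0\le\mu_1$. If an LTI controller weakly stabilizes $[\lambda_0,\lambda_1]$, then $\lambda_1\le\nu(\lambda_0)$. If a finite-dimensional controller stabilizes this interval, then $\lambda_1<\nu(\lambda_0)$.*

*Proof.* For $t\le\mu_1$, the vectors $(D,N)(-t)$ and $(D,N)(-\nu(t))$ are parallel. They point in opposite directions, because $N$ has exactly one simple zero between the two arguments.

Fix a real $s>0$ and take $t=\lambda_0-s$. By the intermediate value theorem, the real function $\chi(s,\cdot)$ vanishes somewhere in $[\lambda_0,\ s+\nu(\lambda_0-s)]$. Thus $\lambda_1<s+\nu(\lambda_0-s)$, and we let $s\to0$. For a stabilizing finite-dimensional controller we may take $s=0$ directly. ∎

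Letting $\lambda_0\to-\infty$ shows that no LTI controller stabilizes a half-line $(-\infty,\lambda_1]$ with $\lambda_1>\zeta_1$. On bounded intervals, dynamic feedback does better than static feedback. Roughly, the best strategy is to simulate a *stable* plant with parameter $t_0$ just below the interval, and to apply high gain to the difference of the two outputs:
$$\dot v_j=(t_0-\mu_j)v_j+r_ju\quad(1\le j\le n),\qquad u=k\Big(\sum_{j=1}^nv_j-y\Big).\tag{8}$$
The following lemma is a version of the avoidance principle of [13] for System (1).

**Lemma 1.** *Let $t_0<\min\{\mu_1,\lambda_0\}$. Suppose that*
$$G(s-\lambda)\ne G(s-t_0)\quad\text{for all }s\in\overline{\mathbb C}_+,\ \lambda\in[\lambda_0,\lambda_1],\tag{9}$$
*where $G=\infty$ at its poles. Then (8) stabilizes $[\lambda_0,\lambda_1]$ for some $k$ and $n$.*

*Proof.* Put $\Delta=G(s-\lambda)-G(s-t_0)$. By (5),
$$\Delta=\tfrac12\sqrt{a(1)}\,(\lambda-t_0)\,s^{-3/2}(1+o(1))$$
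as $s\to\infty$ in $\overline{\mathbb C}_+$, uniformly in $\lambda$. Hence there is an $R$ such that $|\arg\Delta|\le5\pi/6$ for $|s|\ge R$. There we have $|\Delta+1/k|\ge1/(2k)$ for every $k>0$. For $|s|\le R$, compactness and (9) bound $|\Delta|$ away from zero. The same inequality therefore holds there when $k$ is large.

Fix such a $k$, and choose $n$ with $\sum_{j>n}r_j/(\mu_j-t_0)<1/(2k)$. For the controller (8),
$$\chi=k\,D(s-\lambda)\prod_{j\le n}(s-t_0+\mu_j)\cdot\Big[\Delta+\frac1k+\sum_{j>n}\frac{r_j}{s-t_0+\mu_j}\Big].$$
This is nonzero on $\overline{\mathbb C}_+$ wherever $D(s-\lambda)\ne0$. At a zero of $D(s-\lambda)$ it equals $kN(s-\lambda)\prod_{j\le n}(s-t_0+\mu_j)$, which is also nonzero. ∎

**Theorem 2 (Exact Range).** *Let $\lambda_0\le\mu_1$ and $\lambda_0\le\lambda_1$. Suppose that either*

*(i) $\lambda_0+\lambda_1\le2\zeta_1$, or*

*(ii) System (1) is the heat equation.*

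*Then a finite-dimensional controller stabilizing $[\lambda_0,\lambda_1]$ exists if and only if $\lambda_1<\nu(\lambda_0)$. It may be taken in the form (8).*

*Proof.* Necessity is Theorem 1. For sufficiency, choose $t_0<\lambda_0$ with $\lambda_1<\nu(t_0)$. We verify (9) for a fixed $\lambda\in[\lambda_0,\lambda_1]$.

*Case (i).* Since $t_0<\lambda$ and $t_0+\lambda<2\zeta_1$, we have
$$|s-\lambda+\zeta_j|<|s-t_0+\zeta_j|\quad\text{for all } j\text{ and all }s\in\overline{\mathbb C}_+.\tag{10}$$
If $s$ is not real, (2) shows that $1/G(s-\lambda)$ and $1/G(s-t_0)$ have different imaginary parts.

Now let $s\ge0$. If $\lambda-s\le\zeta_1$, then (9) holds because $g$ is injective on $(-\infty,\zeta_1]$. On the remaining range $0\le s<\lambda-\zeta_1$, consider $1/G(s-\lambda)-1/G(s-t_0)$. It is positive at $s=0$, because $\zeta_1<\lambda<\nu(t_0)$ gives $0<g(\lambda)<g(t_0)$. By (2), $(1/G)'(\sigma)=\sum_j d_j(\sigma+\zeta_j)^{-2}$ for real $\sigma$. So (10) shows that the difference is increasing, and it never vanishes.

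*Case (ii).* If $\lambda-t_0<\mu_2-\mu_1=2\pi^2$, then (9) is Lemma 2 of the Appendix. Suppose instead that $\lambda-t_0\ge\mu_2-\mu_1$. Put $x_1=t_0-\operatorname{Re}s<\mu_1$ and $x_2=\lambda-\operatorname{Re}s<\mu_2$. Then
$$|x_2-\mu_2|\le|x_1-\mu_1|,\qquad |x_2-\mu_1|<|x_1-\mu_2|,\qquad |x_2-\mu_j|<|x_1-\mu_j|\quad(j\ge3).$$
Since all the $r_j$ are equal, it follows that
$$\sum_j\frac{r_j}{|s-\lambda+\mu_j|^2}>\sum_j\frac{r_j}{|s-t_0+\mu_j|^2}.\tag{11}$$
If $s$ is not real, the two sides of (9) therefore have different imaginary parts.

If $s\ge0$ and $\lambda-s\le\mu_1$, we again use the injectivity of $g$. On the remaining range $0\le s<\lambda-\mu_1$, the difference $G(s-\lambda)-G(s-t_0)$ is negative at $s=0$, and it is decreasing by (11).

In both cases, Lemma 1 completes the proof. ∎

For general coefficients, the supremum of stabilizable endpoints $\lambda_1$ thus lies between $\min\{\nu(\lambda_0),\,2\zeta_1-\lambda_0\}$ and $\nu(\lambda_0)$. In particular, it equals $\nu(\lambda_0)$ whenever $\lambda_0\le\min\{\mu_1,\,2\zeta_1-\mu_2\}$.

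### A. Numerical Examples

*Example 1.* For the heat equation, $g(t)=\tan\sqrt t/\sqrt t$. The table gives the supremum of $\lambda_1$ for which $[\lambda_0,\lambda_1]$ can be stabilized. The entry $20.1907\ldots$ is the first positive root of $\tan\sqrt t=\sqrt t$.

| | $\lambda_0\to-\infty$ | $\lambda_0=0$ | $\lambda_0\uparrow\pi^2/4$ |
|---|---|---|---|
| Open loop | $\pi^2/4$ | $\pi^2/4$ | $\pi^2/4$ |
| Static feedback | $\pi^2$ | $\pi^2$ | $\pi^2$ |
| Any LTI feedback | $\pi^2$ | $20.1907\ldots$ | $9\pi^2/4$ |

*Example 2.* The test plant of [1] has $a=x^3-x^2+2$, $b=a'$ and $c=-0.5x^3+1.3x^2-1.5x+0.7$. Here $\frac{50}{27}\le a\le2$ and $0\le c\le0.7$. Hence $\mu_1>0$ and $\zeta_1\ge\frac{50}{27}\pi^2-0.7>17.5$.

The number $\nu(0)$ is the second eigenvalue, relative to $\int w^2dx$, of the form $\int(aw_x^2-cw^2)dx-\kappa w(1)^2$, where
$$\kappa=\min\Big\{\int_0^1(aw_x^2-cw^2)\,dx:\ w(0)=0,\ w(1)=1\Big\}.$$
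The trial function $w=x$ gives $\kappa\le\frac{23}{12}$. Wirtinger's inequality gives $\kappa\ge\frac{50}{27}-\frac{2.8}{\pi^2}>1.56$.

Let $k(\alpha)$ be the root of $k\cot k=\alpha$ in $(\pi,2\pi)$. Then $k(1.035)>4.48$ and $k(0.78)<4.55$. By the min-max principle,
$$36<\tfrac{50}{27}k(1.035)^2-0.7\le\nu(0)\le2k(0.78)^2<41.5 .$$
By Theorem 2(i), *one* finite-dimensional controller stabilizes the whole interval $[0,35]$. By Theorem 1, no LTI controller stabilizes $[0,41.5]$.

## VI. Strongly Unstable Plants

We now let the interval move far into the unstable range. Define
$$\gamma=\frac{4\sqrt2}{\pi}\log(1+\sqrt2)=1.587\ldots$$
For a large real $\Lambda$, let $n$ be the number of $\mu_j$ below $\Lambda$, and set
$$q_j=\Lambda-\mu_j,\qquad \Pi_j=\prod_{i\le n,\ i\ne j}\frac{q_i+q_j}{|q_i-q_j|}\qquad(1\le j\le n).\tag{12}$$
Lemma 5 of the Appendix shows that both $\Pi_1^2$ and $\max_j\Pi_j^2$ equal $\exp(\gamma\ell\sqrt\Lambda+O(\log\Lambda))$.

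The small-gain theorem gives no necessary condition for a real perturbation. In its place we use the following observation. As $\lambda$ crosses a short interval, the phase of $\chi(s,\lambda)$ can turn only by a limited amount, whatever the controller (Lemma 4). This bound on the phase turns out to control the modulus of a closed-loop transfer function.

**Theorem 3.** *There exist $C$ and $\lambda_*$, depending only on $a,b,c$, with the following property. If $\lambda\ge\lambda_*$ and an LTI controller weakly stabilizes an interval $J$ containing $\lambda$, then*
$$|J|\le\lambda^Ce^{-\gamma\ell\sqrt\lambda}.$$

*Proof.* For large $\lambda$ the claimed bound is less than $\lambda^{-4}$. By passing to a subinterval, we may therefore assume that $J$ is compact, contains $\lambda$, and has length $\rho\in(0,\lambda^{-4}]$.

*Step 1: the phase.* Call the endpoints $\lambda_0$ and $\lambda_1$, in an order to be chosen, and let
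$$U(s)=\frac{\chi(s,\lambda_1)}{\chi(s,\lambda_0)},\qquad \log U(s)=\int_{\lambda_0}^{\lambda_1}\frac{\partial_t\chi(s,t)}{\chi(s,t)}\,dt .$$
This logarithm is holomorphic on $\mathbb C_+$ and real on $(0,\infty)$. Exchanging the endpoints replaces $U$ by $1/U$. We order them so that $U(s)\le1$ at the point $s=\lambda$.

By Lemma 4, $|\operatorname{Im}\log U(s)|\le C\log\lambda$ for $s\in\mathbb C_+$ with $|s|<2\lambda^2$. Hence there is a positive integer $m\le C\log\lambda$ such that $\Phi=U^{1/m}$ has positive real part on this region. Then $|1+\Phi|\ge\max\{1,|\Phi|\}$, and so
$$1+|U|\le2\,|1+\Phi|^m.\tag{13}$$

*Step 2: the contour.* Let $\Lambda$ be the largest number of the form $\pi^2(i+\frac12)^2/\ell^2$, $i\in\mathbb N$, that is less than $\lambda_0$. Then $\sqrt\Lambda=\sqrt\lambda+O(1)$. Put $s_0=\lambda_0-\Lambda>0$ and
$$\Omega=\{s:\ \operatorname{Re}s>s_0,\ |s-s_0|<\lambda^2\}.$$
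The closure of $\Omega$ lies in the region of Step 1. Write $\sigma=s-\lambda_0=z^2$ and $\sigma'=s-\lambda_1$. On $\partial\Omega$ we have $\sqrt\Lambda\le|z|\le2\lambda$.

We check that Lemma 3 applies on all of $\partial\Omega$. On the arc, $\xi\ge|z|/2$, so $e^{\ell\xi}\ge|z|$. On the diameter, $\eta^2=\Lambda+\xi^2$. If $e^{\ell\xi}<|z|$ there, then $\xi=O(\log\lambda)$. Thus $|\eta|=\sqrt\Lambda+o(1)$, and $\cos2\ell\eta\le-\frac12$ by the choice of $\Lambda$. We conclude that $|I(\sigma)|\ge C^{-1}\lambda^{-3}e^{2\ell\xi}$ on $\partial\Omega$.

Let $W=D(\sigma)N(\sigma')-N(\sigma)D(\sigma')$. Taylor's formula, (4) and Cauchy's estimate give $W=(\sigma-\sigma')I(\sigma)+O(\rho^2e^{2\ell\xi})$. Since $\rho\le\lambda^{-4}$,
$$|W|\ge C^{-1}\rho\,\lambda^{-3}e^{2\ell\xi}\quad\text{on }\partial\Omega.\tag{14}$$

*Step 3: the modulus.* Eliminating $Y$ from (6) gives $D(\sigma)\chi(s,\lambda_1)-D(\sigma')\chi(s,\lambda_0)=X(s)W$. Therefore
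$$M(s):=\frac{X(s)D(\sigma)}{\chi(s,\lambda_0)}=\frac{D(\sigma)\,\big[D(\sigma)U(s)-D(\sigma')\big]}{W}.$$
The first expression shows that $M$ is holomorphic on $\mathbb C_+$. The second, together with (4), (13) and (14), shows that
$$\left|\frac{M}{(1+\Phi)^m}\right|\le\frac{C\lambda^3}{\rho}\quad\text{on }\partial\Omega.\tag{15}$$

*Step 4: residues.* The plant poles in $\Omega$ are $s_j=\lambda_0-\mu_j=s_0+q_j$ for $1\le j\le n$. At these points $D=0$ and $\chi=XN\ne0$. Hence
$$M(s_j)=0,\qquad M'(s_j)=\frac{D'(-\mu_j)}{N(-\mu_j)}=\frac1{r_j}.$$
Define
$$B(s)=\prod_{j=1}^n\frac{s-s_0-q_j}{s-s_0+q_j}.$$
On the diameter $|B|=1$, and on the arc $|B|\ge(1-C/\lambda)^n\ge\frac12$. Moreover, $B'(s_j)=\pm1/(2q_j\Pi_j)$. The residue theorem gives
$$\frac1{2\pi i}\oint_{\partial\Omega}\frac{M\,ds}{(1+\Phi)^mB^2}=\sum_{j=1}^n\frac{4q_j^2\,\Pi_j^2}{r_j\,(1+\Phi(s_j))^m}.$$
Every term on the right is positive. By (15), the left side is at most $C\lambda^5/\rho$.

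Harnack's inequality for $\operatorname{Re}\Phi$ on the disc $|s-\lambda|<\lambda$ gives $\Phi(s_1)\le3\Phi(\lambda)\le3$. Keeping only the first term of the sum, we obtain $\rho\le C\lambda^5\,4^m\,\Pi_1^{-2}$. Since $4^m\le\lambda^C$, Lemma 5 completes the proof. ∎

## VII. Observer Synthesis

Next we show that the exponent in Theorem 3 cannot be improved. Consider the perturbed plant
$$w_t=(\mathcal A+\lambda)w+f,\qquad \|f(t)\|\le\rho\,\|w(t)\|,\tag{16}$$
with the boundary conditions and output of (1). The signal $f$ is measurable in time and may depend on the state in any way. The choice $f=(\lambda'-\lambda)w$ corresponds to an unknown constant $\lambda'$.

**Theorem 4.** *There exists $C$ such that the following holds for all large $\lambda$, with $\rho=\lambda^{-C}e^{-\gamma\ell\sqrt\lambda}$. There are a controller of the form (7) and a bounded, coercive quadratic form $V(w,\hat w)$ such that $\dot V\le-V$ along every closed-loop solution of (16). In particular, this controller stabilizes $[\lambda-\rho,\lambda+\rho]$.*

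*Proof.* The gaps between the $\mu_j$ tend to infinity. We can therefore choose $\theta\in\{2,4\}$ so that $\Lambda=\lambda+\theta$ has distance at least $1$ from every $\mu_j$. With $n$ and $q_j$ as in (12), define
$$Q=\operatorname{diag}(q_j),\qquad \beta=(\beta_j)_{j\le n},\qquad \Gamma=\Big[\frac{\beta_i\beta_j}{q_i+q_j}\Big]_{i,j\le n},\qquad k=\Gamma^{-1}\beta .$$
The matrix $\Gamma$ is the Gram matrix of the functions $\beta_je^{-q_jt}$ on $(0,\infty)$, so it is positive definite. It satisfies
$$Q\Gamma+\Gamma Q=\beta\beta^T,\qquad \Gamma^{-1}Q+Q\Gamma^{-1}=kk^T,\qquad \beta^T\Gamma^{-1}\beta=2\operatorname{tr}Q.\tag{17}$$
Let $L=\|\Gamma^{-1}\|$. The formula for the inverse of a Cauchy matrix and Lemma 5 give
$$L\le\operatorname{tr}\Gamma^{-1}=\sum_{j\le n}\frac{2q_j\Pi_j^2}{r_j}\le\lambda^Ce^{\gamma\ell\sqrt\lambda}.\tag{18}$$
Put $H=\lambda^2$. By (4), for large $\lambda$, each of $\|\Gamma\|$, $2\operatorname{tr}Q$ and $\sum_{j>n}r_j/(\mu_j-\lambda)$ is at most $H$.

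Let $K=\sum_{j\le n}k_j\phi_j$. In (7), take
$$\hat\lambda=\lambda,\qquad O=-K,\qquad O_1=0,\qquad \mathcal F\hat w=-\langle\hat w,K\rangle .$$
Let $\mathbf w,\mathbf e,\mathbf f\in\mathbb R^n$ be the first $n$ modal coefficients of $w$, $\hat w-w$ and $f$. Let $\tilde w$ and $\tilde e$ be the remaining parts of $w$ and $\hat w-w$. Then $u=-k^T(\mathbf w+\mathbf e)$, and
$$\dot{\mathbf w}=(Q-\theta)\mathbf w+\beta u+\mathbf f,\qquad \dot{\mathbf e}=(Q-\theta)\mathbf e-k\big(\beta^T\mathbf e+\tilde e(1)\big)-\mathbf f .$$
Define
$$V_1=\mathbf w^T\Gamma^{-1}\mathbf w,\qquad V_2=\mathbf e^T\Gamma\mathbf e,\qquad V_3=\|\tilde w\|^2,\qquad V_4=\|\tilde e\|^2 .$$
The following estimates hold for almost every $t$ along variational solutions. Using (17) and completing squares,
$$\begin{aligned}\dot V_1&\le-3V_1-u^2+(k^T\mathbf e)^2+L\|f\|^2,\\ \dot V_2&\le-3V_2+\tilde e(1)^2+H\|f\|^2 .\end{aligned}$$
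Furthermore, $(k^T\mathbf e)^2\le(\beta^T\Gamma^{-3}\beta)V_2\le HL^2V_2$.

For $j>n$ we have $\mu_j-\lambda\ge3$. By Cauchy–Schwarz, any $h=\sum_{j>n}h_j\phi_j$ in $H^1$ satisfies $h(1)^2\le H\sum_{j>n}(\mu_j-\lambda)h_j^2$. Consequently,
$$\begin{aligned}\dot V_3&\le-2V_3+Hu^2+\|f\|^2,\\ \dot V_4&\le-2V_4-H^{-1}\tilde e(1)^2+\|f\|^2 .\end{aligned}$$
Now take
$$V=HV_1+H^2L^2V_2+V_3+H^3L^2V_4 .$$
The terms in $u^2$ and $\tilde e(1)^2$ cancel. Since $HL\ge1$, we obtain $\dot V\le-2V+4H^3L^2\|f\|^2$. Also $\|w\|^2\le HV_1+V_3\le V$. Thus $\dot V\le-V$ whenever $\rho\le1/(2H^{3/2}L)$, and the result follows from (18). ∎

**Corollary 1.** *As $\lambda\to\infty$, the supremum of the lengths of intervals that contain $\lambda$ and are stabilized by one LTI controller is $\exp(-\gamma\ell\sqrt\lambda+O(\log\lambda))$.*

## VIII. Moving the Sensor

The preceding limits come from placing the sensor at the actuated end, as in [1].

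**Theorem 5.** *Replace the output in (1) by $y(t)=w_x(0,t)$. Then every compact interval $J$ is stabilized by some finite-dimensional controller.*

*Proof.* Take a smooth function $\varphi$ that vanishes near $x=1$ and satisfies $p(0)\varphi(0)=1$. Then
$$\frac{d}{dt}\langle w,\varphi\rangle=-y+\langle w,(\mathcal A+\lambda)\varphi\rangle .$$
For a strictly proper controller, the change of state $v\mapsto v+B_c\langle w,\varphi\rangle$ therefore removes the unbounded measurement. The stability criterion of Section IV then applies, with $N$ replaced by $1$.

Fix $t_0<\mu_1$ and put $\alpha_j=\mu_j-t_0>0$. By Hadamard's theorem, $D(s-t_0)=D(-t_0)\prod_j(1+s/\alpha_j)$. Thus
$$\Delta:=\frac{D(s-\lambda)}{D(s-t_0)}-1=\prod_j\Big(1-\frac{\lambda-t_0}{s+\alpha_j}\Big)-1$$
is bounded on $\overline{\mathbb C}_+\times J$ and tends to zero uniformly as $s\to\infty$. For $n<m\le\infty$, let
$$T_{n,m}(s)=(1+s/n^2)^{-n-1}\prod_{n<j\le m}(1+s/\alpha_j)^{-1}.$$
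On $\overline{\mathbb C}_+$ we have $|T_{n,\infty}|\le1$, and $T_{n,\infty}\to1$ locally uniformly as $n\to\infty$. We may therefore fix $n$ so that $|(1-T_{n,\infty})\Delta|\le\frac12$ on $\overline{\mathbb C}_+\times J$. For this $n$, $T_{n,m}\to T_{n,\infty}$ uniformly on $\overline{\mathbb C}_+$ as $m\to\infty$.

The polynomials $Y=1/T_{n,m}-1$ and $X=D(-t_0)\prod_{j\le m}(1+s/\alpha_j)$ define a strictly proper controller. For this controller,
$$\frac{T_{n,m}\,\chi}{D(s-t_0)}=1+(1-T_{n,\infty})\Delta+(T_{n,\infty}-T_{n,m})(1+\Delta).$$
The right side has no zero on $\overline{\mathbb C}_+\times J$ when $m$ is large. ∎

## IX. Conclusion

We have measured how far LTI output feedback can be made robust to an unknown reaction constant for the plants of [1]. For the heat equation, on intervals that contain a stable plant, dynamic feedback raises the static limit $\pi^2$ to exactly $\nu(\lambda_0)\le9\pi^2/4$. For strongly unstable plants, the constant must be known to a number of digits proportional to $\sqrt\lambda$. In that regime, the Luenberger structure and a quadratic Lyapunov function lose at most a power of $\lambda$.

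Two cases remain open. The first is the exact range when $\lambda_0>\mu_1$. The second is the exact range for variable coefficients when $\lambda_0+\nu(\lambda_0)>2\zeta_1$.

## Appendix

The first lemma completes the proof of Theorem 2.

**Lemma 2.** *For the heat equation, $G(\sigma-h)\ne G(\sigma)$ whenever $0<h<2\pi^2$ and $\operatorname{Re}\sigma>-\pi^2/4$.*

*Proof.* Write $\sigma+\pi^2/4=2\pi^2s$, $h=2\pi^2\theta$ and $n_j=j(j-1)/2$. Then
$$G(\sigma-h)-G(\sigma)=\frac{\theta}{\pi^2}S_\theta(s),\qquad S_\theta(s)=\sum_{j\ge1}\frac1{(s+n_j)(s+n_j-\theta)}.$$
For $\theta\in[0,1)$, the function $F_\theta(s)=s(s-\theta)S_\theta(s)$ is holomorphic near $\overline{\mathbb C}_+$ and depends continuously on $\theta$. It satisfies $F_\theta(0)=1$. It suffices to show that $F_\theta$ has no zero in $\overline{\mathbb C}_+$.

This is true for $\theta=0$. Indeed, $S_0(s)>0$ for $s>0$, while $\operatorname{Im}S_0(s)\ne0$ for non-real $s\in\overline{\mathbb C}_+$. Next, $S_\theta$ is a fixed multiple of the mean of $G'$ over $[\sigma-h,\sigma]$. By (5), $|F_\theta(s)|\to\infty$ as $s\to\infty$ in $\overline{\mathbb C}_+$, uniformly in $\theta$. By the argument principle and symmetry, it remains to exclude zeros $s=i\omega$ with $\omega>0$ and $0<\theta<1$.

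Suppose there is such a zero, and put $\epsilon=1-\theta$. The first two terms of $S_\theta$ add up to
$$\frac{2s(s+\epsilon)+\epsilon}{s(s+\epsilon)(s-\theta)(s+1)}.$$
The equation $S_\theta(i\omega)=0$ is therefore equivalent to
$$\frac1{E-2}=i\omega-\frac{\omega^2}{\epsilon},\qquad E=\sum_{j\ge3}E_j,\qquad E_j=\frac{(\theta-i\omega)(1+i\omega)}{(n_j+i\omega)(m_j+i\omega)},$$
where $m_j=n_j-\theta$. Taking the modulus and the imaginary part gives
$$\omega\sqrt{1+\omega^2}\,|E-2|\le1,\qquad -\operatorname{Im}E=\omega|E-2|^2.\tag{19}$$
A direct calculation shows that
$$-\operatorname{Im}E_j=\omega\,\frac{(2n_j-1)\omega^2+\theta(n_j+m_j)+\epsilon\,n_jm_j}{(\omega^2+n_j^2)(\omega^2+m_j^2)}.$$
For $j\ge3$ we have $2n_j-1\le n_j+m_j\le n_jm_j$. The numerator thus lies between $(2n_j-1)(1+\omega^2)$ and $n_jm_j(1+\omega^2)$. In addition,
$$\sum_{j\ge3}\frac1{n_jm_j}\le\sum_{j\ge3}\frac4{(j-2)(j-1)j(j+1)}=\frac29 .$$
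Using only the term $n_3=3$ for the lower bound, we obtain
$$|E|\le\tfrac29(1+\omega^2),\qquad \frac{5\omega(1+\omega^2)}{(9+\omega^2)^2}\le-\operatorname{Im}E\le\tfrac29\,\omega(1+\omega^2).$$
There are three cases.

- If $\omega\le1$, then $|E-2|>1$ and $-\operatorname{Im}E<\omega$. This contradicts the equality in (19).
- If $1\le\omega\le2$, then $\omega\sqrt{1+\omega^2}\,|E-2|\ge\frac89\sqrt2>1$. This contradicts the inequality in (19).
- If $\omega\ge2$, the inequality in (19) fails again, because
$$\omega\sqrt{1+\omega^2}\,|E-2|\ge5\,\frac{\omega^2}{9+\omega^2}\cdot\frac{1+\omega^2}{9+\omega^2}\sqrt{1+\omega^2}\ge\frac{100\sqrt5}{169}>1 .$$

This completes the proof. ∎

The remaining lemmas hold for general coefficients.

**Lemma 3.** *There exists $R_0\ge2$ with the following property. If $|z|\ge R_0$, and either $\cos2\ell\eta\le-\frac12$ or $e^{\ell\xi}\ge|z|$, then $|I(z^2)|\ge C^{-1}|z|^{-3}e^{2\ell\xi}$.*

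*Proof.* After the Liouville transformation, (3) is a fixed positive multiple of $\int_0^\ell v^2d\tau$. Here $v''=(z^2+P(\tau))v$, $v(0)=0$, $v'(0)=1$, and $P$ is smooth. The standard estimates [18, Ch. 1] are
$$v=\frac{\sinh z\tau}{z}+O\Big(\frac{e^{\xi\tau}}{|z|^2}\Big),\qquad v'=\cosh z\tau+O\Big(\frac{e^{\xi\tau}}{|z|}\Big).$$
The function $\mathcal E=v'^2-(z^2+P)v^2$ satisfies $\mathcal E(0)=1$ and $\mathcal E'=-P'v^2$. Also $(vv')'=\mathcal E+2(z^2+P)v^2$. Integrating this identity over $[0,\ell]$ gives
$$4z^3\int_0^\ell v^2d\tau=\sinh2\ell z-2\ell z+O\big(e^{2\ell\xi}/|z|\big).$$
It suffices to show that $|\sinh2\ell z-2\ell z|\ge\frac18e^{2\ell\xi}$ when $R_0$ is large.

If $e^{2\ell\xi}\le2$, the term $2\ell z$ dominates. Otherwise $\sinh2\ell\xi\ge\frac38e^{2\ell\xi}$. Under the first hypothesis, the real part $\sinh(2\ell\xi)\cos(2\ell\eta)-2\ell\xi$ is then at most $-\frac3{16}e^{2\ell\xi}$. Under the second, $|\sinh2\ell z|\ge\frac38e^{2\ell\xi}$ and $2\ell|z|\le\frac14e^{2\ell\xi}$. ∎

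**Lemma 4.** *Let $X,Y\in\mathbb C$ and $f=YD+XN$. Suppose $f$ has no zero on a segment of length at most $1$ that contains the point $\sigma_0$. Then $\arg f$ changes by at most $C\log(2+|\sigma_0|)$ along the segment. The constant does not depend on $X$ or $Y$.*

*Proof.* Normalize so that $|X|+|Y|=1$. Choose $z_1=\xi_1+i\eta_1$ with $\xi_1\ge0$, $|z_1-\sqrt{\sigma_0}|\le C$, $|z_1|\ge R_0$ and $\cos2\ell\eta_1=-1$. Put $\sigma_1=z_1^2$. The segment lies within distance $R-1$ of $\sigma_1$, where $R=C|z_1|$.

For every $\sigma$ we have $|\operatorname{Re}\sqrt\sigma-\xi_1|\le|\sigma-\sigma_1|/|z_1|$. By (4), $N$, $D$ and $f$ are therefore bounded by $Ce^{\ell\xi_1}$ on the disc $|\sigma-\sigma_1|\le5R$. Now
$$f'N-fN'=YI,\qquad f'D-fD'=-XI .$$
Lemma 3 and Cauchy's estimate give $|f(\sigma_1)|+|f'(\sigma_1)|\ge C^{-1}|z_1|^{-3}e^{\ell\xi_1}$. Hence $|f(\sigma_2)|\ge C^{-1}|z_1|^{-3}e^{\ell\xi_1}$ at some point $\sigma_2$ with $|\sigma_2-\sigma_1|\le1$. It follows that
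$$|f(\sigma)|\le e^{A}|f(\sigma_2)|\quad\text{for }|\sigma-\sigma_2|\le4R,\qquad\text{where } A=C\log(2+|\sigma_0|).$$
By Jensen's formula, $f$ has $O(A)$ zeros $\omega_i$ in $|\sigma-\sigma_2|\le2R$. Under the displayed bound, Landau's lemma [19, §3.9, Lemma α] states that
$$\frac{f'(\sigma)}{f(\sigma)}=\sum_i\frac1{\sigma-\omega_i}+O(A/R)\qquad\text{for }|\sigma-\sigma_2|\le R.$$
We integrate this along the segment. Each zero changes the argument by at most $\pi$, and the remainder contributes $O(A)$. ∎

**Lemma 5.** *With the notation (12), as $\Lambda\to\infty$,*
$$\Lambda^{-C}e^{\gamma\ell\sqrt\Lambda}\le\Pi_1^2\le\max_{j\le n}\Pi_j^2\le\Lambda^{C}e^{\gamma\ell\sqrt\Lambda}.$$

*Proof.* By (4), $n=\ell\sqrt\Lambda/\pi+O(1)$ and $q_i+q_1=\Lambda\big(2-(i/n)^2+O(1/n)\big)$. Since $q_j\le q_1$,
$$\sum_{i\ne j}\log(q_i+q_j)\le n\log\Lambda+n\int_0^1\log(2-x^2)\,dx+O(\log\Lambda),$$
with equality for $j=1$.

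Again by (4), and because the $\mu_j$ are distinct,
$$|\mu_i-\mu_j|=\frac{\pi^2}{\ell^2}\,|i-j|\,(i+j-1)\,\exp O\big(|i-j|^{-2}\big).$$
Taking the product over $i\le n$, $i\ne j$, gives
$$\prod_{i\ne j}|q_i-q_j|=e^{O(1)}\Big(\frac\pi\ell\Big)^{2n-2}\,\frac{(n-j)!\,(n+j-1)!}{2j-1}.$$
The product of factorials increases with $j$. By Stirling's formula,
$$\sum_{i\ne j}\log|q_i-q_j|\ge n\log\Lambda-2n+O(\log\Lambda),$$
again with equality for $j=1$. Subtracting the two estimates, and using
$$2+\int_0^1\log(2-x^2)\,dx=2\sqrt2\log(1+\sqrt2)=\frac{\pi\gamma}{2},$$
gives the result. ∎
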